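\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Upper Bound on the Error Exponent of
Regular LDPC Codes over the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative decoding of expurgated $(c,d)$-regular LDPC codes,
$3\le c<d$, over the binary erasure channel (BEC) is considered.
Goldenberg and Burshtein gave an upper bound on the error exponent
which is valid with a certain confidence level. Here the bound and a
confidence level are obtained together from two applications of the
Cauchy--Schwarz inequality. Under Rathi's overlap condition, the level
has a closed form and is at least the original one. This condition is
implicit in the original proof, and an example shows that it cannot be
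omitted.
\end{abstract}

\section{Introduction}

The asymptotic behavior of Gallager's low-density parity-check (LDPC)
codes \cite{Gal} has been studied from many directions, among them
decoding thresholds \cite{RU}, error rates under maximum-likelihood
decoding \cite{Gal,BB}, and stopping set distributions
\cite{BM,OVZ,Rathi}. On the binary erasure channel (BEC), the stopping
sets determine exactly when iterative decoding fails \cite{Di}. If the
variable degree is at least three, then only a vanishing fraction of a
regular ensemble has small stopping sets. Burshtein and Miller
\cite{BM} expurgated these codes and bounded the error exponent of the
remaining ones from below.

An upper bound on this exponent, valid with a certain confidence level,
was found by Goldenberg and Burshtein \cite{GB}. Their proof, which is
the only one we know of, first treats a fixed code. It applies a
pointwise form of the Dawson--Sankoff inequality \cite{DS} to every
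erasure pattern, and sums over pairs of stopping sets of all sizes. The
resulting counts are compared with their ensemble averages by Markov's
inequality and by a concentration theorem of Rathi \cite{Rathi}.
Finally, a free integer parameter is chosen, in two separate cases, so
that a difference of exponentials stays positive.

In this paper we draw the code and the erasure pattern together, and
count the erased stopping sets of a single size. One application of the
Cauchy--Schwarz inequality to this count gives the exponent, and a
second gives the confidence level as a ratio of moments. No pairs are
counted in an individual code, and there is no difference of
exponentials to balance. We also estimate the moment ratio directly
from the classical local limit theorem, so Rathi's theorem is not used.
This last step requires a condition on overlaps of stopping sets, which
is assumed in \cite{Rathi} but left unstated in \cite{GB}. Under it,
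the confidence level $1-\beta$ of \cite{GB} improves to $1/(1+\beta)$.

Section~\ref{sec:prelim} sets up the notation and proves the basic
inequality. Section~\ref{sec:bound} derives the bound.
Section~\ref{sec:compare} compares it with the statement in \cite{GB},
and Section~\ref{sec:concl} contains closing remarks. The moment ratio
is treated in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\begin{itemize}
\item Logarithms written $\log$ are binary. The entropy of the
distribution $(\alpha_1,\dots,\alpha_r,1-\sum_i\alpha_i)$ is denoted by
$h(\alpha_1,\dots,\alpha_r)$. The last part of a multinomial
coefficient is suppressed in the same way, so that
\begin{equation}\label{eq:stirling}
\log\binom{n}{n_1,\dots,n_r}
= n\,h\Big(\frac{n_1}{n},\dots,\frac{n_r}{n}\Big)+O(\log n).
\end{equation}

\item We write $[x^i]p$ for the coefficient of $x^i$ in a polynomial
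$p$, and similarly for several variables.

\item Let $\xi$ be a random vector whose support is finite, contains
$0$, and generates the group $\mathbb{Z}^r$. Denote its mean by $\mu$
and its covariance matrix by $\Sigma$. For independent copies $\xi_i$,
the local limit theorem states that
\begin{equation}\label{eq:llt}
\Pr(\xi_1+\dots+\xi_L=n)=
\frac{\exp\{-\frac{1}{2L}(n-L\mu)^T\Sigma^{-1}(n-L\mu)\}+o(1)}
{\sqrt{(2\pi L)^r\det\Sigma}} .
\end{equation}
The error term is uniform in $n\in\mathbb{Z}^r$. It is also uniform over
the laws obtained by reweighting that of $\xi$ by $e^{t\cdot\xi}$, with
$t$ bounded, each taken with its own $\mu$ and $\Sigma$ (see, e.g.,
\cite{BR}).
\end{itemize}

\subsection{A Two-Stage Inequality for Probabilities}

Let $\C$ and $X$ be random variables on a finite probability space,
with $X\ge0$ and $\E X>0$, and put $Y=\E[X\mid\C]$. For $0<a<1$, call
$\C$ \emph{good} if
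\begin{equation}\label{eq:good}
\Pr(X>0\mid\C)\ge a^2\,\frac{(\E X)^2}{\E X^2},
\end{equation}
and \emph{bad} otherwise. By this definition,
$\Pr(\mathrm{bad},\,X>0)\le a^2(\E X)^2/\E X^2$. The Cauchy--Schwarz
inequality therefore gives
\begin{equation}\label{eq:cs1}
\E[Y\ind_{\mathrm{bad}}]=\E[X\ind_{\{\mathrm{bad},\,X>0\}}]
\le\sqrt{\E X^2\,\Pr(\mathrm{bad},\,X>0)}\le a\,\E Y .
\end{equation}
A second application gives
$(1-a)\E Y\le\E[Y\ind_{\mathrm{good}}]
\le\sqrt{\E Y^2\,\Pr(\mathrm{good})}$, that is,
\begin{equation}\label{eq:cs2}
\Pr(\mathrm{good})\ge(1-a)^2\,\frac{(\E Y)^2}{\E Y^2}.
\end{equation}
The two steps are the classical arguments of Chung and Erd\H{o}s
\cite{CE} and of Paley and Zygmund \cite{PZ}. Weighting an instance by
its number of solutions, as \eqref{eq:cs1} will do, is familiar from
planting arguments \cite{AC}.

\subsection{Regular and Expurgated Ensembles}

Fix $3\le c<d$ and let $R=1-c/d$. A code in the ensemble $\C^0$ has $N$
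variable nodes with $c$ sockets each and $L=cN/d$ check nodes with $d$
sockets each. The two sets of sockets are joined by a uniformly random
matching. A \emph{stopping set} is a nonempty set of variable nodes to
which no check node is joined by exactly one edge. We denote by $S_k$
the number of stopping sets of size $k$.

The expurgated ensemble $\C^\gamma$ consists of the codes with $S_k=0$
for all $k\le\gamma N$. As in \cite{GB}, we take $0<\gamma<\alpha_0$,
where $\alpha_0$ is the threshold of \cite{BM} below which
\begin{equation}\label{eq:exp}
\Pr(\C\in\C^\gamma)=1-o(1).
\end{equation}
Conditioning on $\C^\gamma$ thus changes the probability of any event by
$o(1)$. Accordingly, all moments below are computed in $\C^0$.

\section{Upper Bound on the Error Exponent}\label{sec:bound}

Let $0<\delta<1$ be the erasure probability, and let $P_e^{\C}$ be the
probability that iterative decoding of the code $\C$ fails. Failure
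occurs precisely when some stopping set is entirely erased \cite{Di}.
We bound $P_e^{\C}$ from below by keeping only the patterns with
$l=\epsilon N+O(1)$ erasures.

Suppose first that $1-R\le\epsilon\le1$, and take
$l=\max(L+1,\lfloor\epsilon N\rfloor)$. A check node recovers at most one
erased bit, so every such pattern causes a failure. Hence every code
satisfies
\begin{equation}\label{eq:large}
P_e^{\C}\ge\binom Nl\delta^l(1-\delta)^{N-l}.
\end{equation}

Now let $\gamma\le\eta\le\epsilon\le1-R$, $k=\lfloor\eta N\rfloor$ and
$l=\lfloor\epsilon N\rfloor$. Draw $\C$ from $\C^0$ and, independently,
a uniformly random set of $l$ variable nodes. Let $X$ be the number of
stopping sets of size $k$ inside this set. Then
$Y=S_k\binom lk/\binom Nk$ is a constant multiple of $S_k$. Take
$a=1/N$. By \eqref{eq:good} and \eqref{eq:cs2},
\begin{equation}\label{eq:finite}
P_e^{\C}\ge\binom Nl\delta^l(1-\delta)^{N-l}\,
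\frac{(\E X)^2}{N^2\,\E X^2}
\quad\text{with probability at least}\quad
\Big(1-\frac1N\Big)^2\frac{(\E S_k)^2}{\E S_k^2}.
\end{equation}
Also, \eqref{eq:cs1} shows that
$\Pr(\mathrm{bad},\,S_k\ge\E S_k/\sqrt N)\le1/\sqrt N$. So the same
bound on $P_e^{\C}$ holds with probability at least
$\Pr(S_k\ge\E S_k/\sqrt N)-1/\sqrt N$.

This is the desired bound at finite length. It remains to write it in
exponential form. Let $P_1$ be the probability that a given $k$-set is
a stopping set. Let $P_2(j)$ be the probability that two given $k$-sets
with $j$ common nodes are both stopping sets. Then
\begin{equation}\label{eq:moments}
\E X=\binom lkP_1,\qquad
\E X^2=\sum_j\binom{l}{k-j,j,k-j}P_2(j).
\end{equation}
Let $\mathcal U$ be the family of subsets of $\{1,\dots,d\}$ whose size
is not $1$. These are the sets of sockets that a stopping set may
occupy at a check node. Put
\[
A(x)=\sum_{u\in\mathcal U}x^{|u|}=(1+x)^d-dx,\qquad
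B(x,y,z)=\sum_{u,u'\in\mathcal U}
x^{|u\setminus u'|}y^{|u\cap u'|}z^{|u'\setminus u|}.
\]
Since the matching is uniform,
\begin{equation}\label{eq:P}
P_1=\frac{[x^{ck}]A^L}{\binom{cN}{ck}},\qquad
P_2(j)=\frac{[x^{c(k-j)}y^{cj}z^{c(k-j)}]B^L}
{\binom{cN}{c(k-j),cj,c(k-j)}} .
\end{equation}
The corresponding growth rates are
\begin{align*}
g_1(\eta)&=-c\,h(\eta)+\frac cd\inf_{x>0}\log\frac{A(x)}{x^{\eta d}},\\
g_2(\eta_1,\eta_2,\omega)&=-c\,h(\eta_1-\omega,\omega,\eta_2-\omega)
+\frac cd\inf_{x,y,z>0}\log
\frac{B(x,y,z)}{x^{(\eta_1-\omega)d}y^{\omega d}z^{(\eta_2-\omega)d}}.
\end{align*}
Both are continuous, so rounding to integers affects only $o(1)$
terms.\footnote{The infima are finite because $A\ge\max(1,x)^d$ and
$B\ge\max(1,x,y,z)^d$. A finite infimum of affine functions is
continuous on a simplex \cite[Theorem 10.2]{Rock}.}

The infimum in $g_1$ is attained at the unique $x_\eta>0$ satisfying
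$x_\eta A'(x_\eta)/A(x_\eta)=\eta d$. Let $U$ be a random member of
$\mathcal U$ with $\Pr(U=u)=x_\eta^{|u|}/A(x_\eta)$. Then $|U|$ has
mean $\eta d$, and its support contains $0$, $2$ and $3$. Denote its
variance by $b$. Since $ck=L\eta d+O(1)$, \eqref{eq:llt} gives
\begin{equation}\label{eq:q}
q\triangleq\frac{x_\eta^{ck}\,[x^{ck}]A^L}{A(x_\eta)^L}
=\Pr\big(|U_1|+\dots+|U_L|=ck\big)=\frac{1+o(1)}{\sqrt{2\pi Lb}} .
\end{equation}
For pairs we need only the fact that, at positive $x,y,z$, a single
term of $B^L$ is at most $B^L$. Thus, uniformly in $j$,
\begin{equation}\label{eq:rates}
P_1=2^{N(g_1(\eta)+o(1))},\qquad
P_2(j)\le2^{N(g_2(k/N,k/N,j/N)+o(1))}.
\end{equation}

Following \cite{GB}, define
\begin{align}
E_1(\epsilon)&=-h(\epsilon)-\max_{\gamma\le\eta\le\epsilon}
\Big\{\epsilon\,h\Big(\frac\eta\epsilon\Big)+g_1(\eta)\Big\},
\label{eq:E1}\\
E_2(\epsilon)&=-h(\epsilon)-
\max_{\substack{\gamma\le\eta_2\le\eta_1\le\epsilon,\ 0\le\omega\le\eta_2\\
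\eta_1+\eta_2-\omega\le\epsilon}}
\Big\{\epsilon\,h\Big(\frac{\eta_1-\omega}{\epsilon},
\frac\omega\epsilon,\frac{\eta_2-\omega}{\epsilon}\Big)
+g_2(\eta_1,\eta_2,\omega)\Big\}.\label{eq:E2}
\end{align}
Choose $\eta$ to be a maximizer in \eqref{eq:E1}. By
\eqref{eq:stirling}, \eqref{eq:moments} and \eqref{eq:rates},
\[
\binom Nl\E X=2^{-N(E_1+o(1))},\qquad
\binom Nl\E X^2\le2^{-N(E_2+o(1))}.
\]
Hence the lower bound in \eqref{eq:finite} is at least
$\delta^l(1-\delta)^{N-l}\,2^{-N(2E_1-E_2+o(1))}$.

To make the confidence level explicit, let $\lambda_\eta$ be the
correlation coefficient of the events $1\in U$ and $2\in U$, and set
\[
\kappa_\eta=(c-1)(d-1)\lambda_\eta^2,\qquad\text{where}\quad
\lambda_\eta=\frac{x_\eta^2(1+x_\eta)^{d-2}/A(x_\eta)-\eta^2}
{\eta(1-\eta)} .
\]
We say that $\eta$ satisfies the \emph{overlap condition} if
$\kappa_\eta<1$ and the function
\[
\phi(\omega)=h(\eta-\omega,\omega,\eta-\omega)+g_2(\eta,\eta,\omega),
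\qquad\max(0,2\eta-1)\le\omega\le\eta,
\]
attains its maximum only at $\omega=\eta^2$.
Appendix~\ref{app:ratio} shows that under this condition
\begin{equation}\label{eq:ratio}
\frac{(\E S_k)^2}{\E S_k^2}\ge\sqrt{1-\kappa_\eta}-o(1).
\end{equation}
Selecting the best $\epsilon$ in \eqref{eq:large} and
\eqref{eq:finite}, and passing to $\C^\gamma$ by \eqref{eq:exp}, we
arrive at the result.

\begin{theorem}\label{thm}
Let $3\le c<d$, $0<\gamma<\alpha_0$ and $0<\delta<1$. Put
\[
E(\epsilon)=\begin{cases}
2E_1(\epsilon)-E_2(\epsilon),&\gamma\le\epsilon\le1-R,\\
-h(\epsilon),&1-R\le\epsilon\le1,
\end{cases}
\]
using the smaller value at $\epsilon=1-R$. Consider the bound
\begin{equation}\label{eq:main}
-\frac1N\log P_e^{\C}\le-\max_{\gamma\le\epsilon\le1}
\big\{\epsilon\log\delta+(1-\epsilon)\log(1-\delta)-E(\epsilon)\big\}
+o(1).
\end{equation}
If the maximum is attained on the second branch of $E$, then
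\eqref{eq:main} holds for every code. Otherwise, let $\epsilon_0$ attain
it, let $\eta_0$ be a maximizer in \eqref{eq:E1} at $\epsilon_0$, and
let $k=\lfloor\eta_0N\rfloor$. Then a uniformly random code from
$\C^\gamma$ satisfies \eqref{eq:main} with probability at least
\begin{equation}\label{eq:conf}
\max\left\{\frac{(\E S_k)^2}{\E S_k^2},\
\Pr\Big(S_k\ge\frac{\E S_k}{\sqrt N}\Big)\right\}-o(1).
\end{equation}
If $\eta_0$ satisfies the overlap condition, this probability is at
least $\sqrt{1-\kappa_{\eta_0}}-o(1)$.
\end{theorem}

\section{Comparison with Previous Results}\label{sec:compare}

The exponent in \eqref{eq:main} is exactly that of
\cite[Eq.~(30)]{GB}. Our $A$ and $B$ are the polynomials denoted there
by $1+\psi_2$ and $B$. That paper uses $E_1$ in place of $2E_1-E_2$ when
$E_2\ge E_1$. However, $B(0,y,0)=A(y)$ implies
$g_2(\eta,\eta,\eta)=g_1(\eta)$, so $E_2\le E_1$ always holds and the
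two definitions agree.

The confidence level in \cite{GB} is $1-\beta_{\eta_0,d,c}/t^2-o(1)$,
with $t$ increasing to $1$. It comes from Rathi's inequality
\begin{equation}\label{eq:rathi}
\Pr\big(|S_k-\E S_k|\le t\,\E S_k\big)
\ge1-\beta_{\eta_0,d,c}/t^2-o(1).
\end{equation}
Whenever \eqref{eq:rathi} is valid, the second term in \eqref{eq:conf}
gives this level. Appendix~\ref{app:beta} shows that
$1+\beta_{\eta,d,c}=(1-\kappa_\eta)^{-1/2}$. Under the overlap condition
we therefore obtain, without using \eqref{eq:rathi}, the level
\[
\sqrt{1-\kappa_{\eta_0}}=\frac1{1+\beta_{\eta_0,d,c}}
\ge1-\beta_{\eta_0,d,c}.
\]

The overlap condition is not a new assumption. Rathi derives
\eqref{eq:rathi} on the premise that $\eta_0^2$ is the unique dominant
overlap and is a nondegenerate maximum
\cite[Lemma~3.4 and Section~4]{Rathi}. He expresses this through
conditions on stationary points and endpoints, which are not repeated
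in \cite{GB}.

Without any such assumption the level $1-\beta_{\eta_0,d,c}$ is
incorrect, as the $(4,8)$ ensemble shows. As $\eta\to0$ we have
$\eta\sim(d-1)x_\eta^2$, so $\lambda_\eta\to1/7$, $\kappa_\eta\to3/7$
and $\beta_{\eta,8,4}\to\sqrt7/2-1<1/2$. Fix
$0<\gamma<\gamma'<\alpha_0$ so small that $\beta_{\eta,8,4}<1/2$ for all
$\eta\le\gamma'$, and let $\delta\to0$. Since $E$ is bounded, the
exponent in \eqref{eq:main} is $\gamma\log(1/\delta)+O(1)$, and
eventually $\eta_0\le\epsilon_0<\gamma'$. On the other hand, by
\eqref{eq:exp} almost every code lies in $\C^{\gamma'}$. Such a code has
$P_e^{\C}\le2^N\delta^{\gamma'N}$, and hence an exponent of at least
$\gamma'\log(1/\delta)-1$. For a small fixed $\delta$, the bound
\eqref{eq:main} thus fails for almost every code, although
$1-\beta_{\eta_0,8,4}>1/2$.

\section{Conclusion and Further Research}\label{sec:concl}

The bound of Goldenberg and Burshtein is the exponential form of
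\eqref{eq:finite}, which rests on the Cauchy--Schwarz inequality alone.
The structure of the ensemble enters only when the moments are
evaluated.

In particular, \eqref{eq:finite} is valid for irregular ensembles as
well, although the moment ratio may then be too small to be useful.
Another question is whether the confidence level can be raised to
$1-o(1)$ under the overlap condition. By \eqref{eq:conf}, it would
suffice to show that $S_k\ge\E S_k/\sqrt N$ for almost all codes.
Conditioning was suggested for such problems in \cite{Rathi}, and
conditioning on short cycles has succeeded in related models \cite{PP}.
We have not pursued this here.

\appendices

\section{Proof of \eqref{eq:ratio}}\label{app:ratio}

As in \cite{Rathi}, we sum over the overlap and apply the local limit
theorem. The calculation is shortened by using uncorrelated coordinates
and one explicit exponential change of measure, so that no multivariate
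saddle point has to be located.

Write $v=\eta(1-\eta)$, $\rho=1+(d-1)\lambda_\eta^2$ and
$\kappa=\kappa_\eta$, and note that $c-(c-1)\rho=1-\kappa$. Let $V$ be an
independent copy of $U$, and let $\xi=(|U|,|V|,|U\cap V|)$. Denote by
$q_j$ the probability that $L$ independent copies of $\xi$ add up to
$(ck,ck,cj)$. By \eqref{eq:P} and \eqref{eq:q},
\begin{equation}\label{eq:sum}
\frac{\E S_k^2}{(\E S_k)^2}
=\sum_j\frac{\binom{N}{k-j,j,k-j}P_2(j)}{\binom Nk^2P_1^2}
=\sum_jm_j\frac{q_j}{q^2},\qquad
m_j=\frac{\binom{N}{k-j,j,k-j}\binom{cN}{ck}^2}
{\binom Nk^2\binom{cN}{c(k-j),cj,c(k-j)}} .
\end{equation}
Put $\Delta=j-2\eta k+\eta^2N$, which equals $j-k^2/N+O(1/N)$.

We first discard the distant terms. Since $B(x,x^2,x)=A(x)^2$ and
$h(v,\eta^2,v)=2h(\eta)$, we have
$\phi(\eta^2)\le2(h(\eta)+g_1(\eta))$. By \eqref{eq:rates} and the
overlap condition, the terms with $|\Delta|>\theta N$ are exponentially
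small for every fixed $\theta>0$. Their sum remains $o(1)$ if
$\theta\to0$ slowly enough. From now on $|\Delta|\le\theta N=o(N)$, and
all estimates are uniform in this range.

Stirling's formula gives $m_j=(1+o(1))\sqrt c\,e^{(c-1)NI}$, where
\[
I=\Big[2h\Big(\frac kN\Big)
-h\Big(\frac{k-j}N,\frac jN,\frac{k-j}N\Big)\Big]\ln2 .
\]
As a function of $j/N$, $I$ vanishes together with its first derivative
at $(k/N)^2$. Its second derivative is
$\eta^{-2}+2v^{-1}+(1-\eta)^{-2}+o(1)=v^{-2}+o(1)$. Hence
\begin{equation}\label{eq:m}
m_j=(1+o(1))\sqrt c\,
\exp\Big\{(c-1+o(1))\frac{\Delta^2}{2Nv^2}\Big\}.
\end{equation}

To bound $q_j$, consider the centered overlap
\[
W=\sum_{i=1}^d(\ind_{\{i\in U\}}-\eta)(\ind_{\{i\in V\}}-\eta)
=|U\cap V|-\eta|U|-\eta|V|+\eta^2d .
\]
By independence, $\E[W\mid U]=\E[W\mid V]=0$ and $\E W^2=dv^2\rho$. Thus
$|U|$, $|V|$ and $W$ are uncorrelated, and the covariance matrix of
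$\xi$ has determinant $b^2dv^2\rho$. The support of $\xi$ contains $0$,
$(2,0,0)$, $(3,0,0)$, $(0,2,0)$, $(0,3,0)$ and $(2,2,1)$, so it generates
$\mathbb{Z}^3$.

On the event defining $q_j$, the $L$ copies of $W$ add up to $c\Delta$.
Reweight the law of $\xi$ by $e^{sW}$, where
$s=\Delta/(Nv^2\rho)=o(1)$, and let $\tilde q_j$ be the new probability
of this event. Then $q_j=(\E e^{sW})^Le^{-sc\Delta}\,\tilde q_j$. Here
$\ln\E e^{sW}=(1+o(1))s^2dv^2\rho/2$. We bound $\tilde q_j$ by
\eqref{eq:llt}, replacing the exponential by $1$ and noting that the
covariance matrix has changed by $o(1)$. Using \eqref{eq:q} and $Ld=cN$,
we get
\begin{equation}\label{eq:qj}
\frac{q_j}{q^2}\le\frac{1+o(1)}{\sqrt{2\pi cNv^2\rho}}
\exp\Big\{-(c+o(1))\frac{\Delta^2}{2Nv^2\rho}\Big\}.
\end{equation}
Substituting \eqref{eq:m} and \eqref{eq:qj} into \eqref{eq:sum} leaves a
Riemann sum for a Gaussian integral:
\[
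\frac{\E S_k^2}{(\E S_k)^2}\le
\sum_j\frac{1+o(1)}{\sqrt{2\pi Nv^2\rho}}
\exp\Big\{-(1-\kappa+o(1))\frac{\Delta^2}{2Nv^2\rho}\Big\}+o(1)
\le\frac1{\sqrt{1-\kappa}}+o(1).
\]
This proves \eqref{eq:ratio}. Constants of the same shape appear in the
general determinant formula of Mori and Tanaka \cite{MT}.

\section{Closed Form of Rathi's Constant}\label{app:beta}

This appendix is needed only for the comparison in
Section~\ref{sec:compare}. With $v$, $\rho$ and $\kappa$ as above, the
constant of \cite{Rathi,GB} is defined by
\[
1+\beta_{\eta,d,c}=\frac{b\sqrt d\,v\,\sigma_c}
{\sqrt{(v^2-(c-1)\sigma_c^2)\det C}},\qquad
\sigma_c^2=\frac1{cd\,w^TC^{-1}w},\qquad w=(-1,1,-1)^T .
\]
There $b$ and $C$ are the second derivatives of $\ln A$ at $x_\eta$ and
of $\ln B$ at $(x_\eta,x_\eta^2,x_\eta)$, taken with respect to the
logarithms of the variables. Thus $b$ is the variance of $|U|$, as
before, and $C$ is the covariance matrix of
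$(|U\setminus V|,|U\cap V|,|V\setminus U|)$.

The linear map that takes this vector to $(|U|,|V|,W-\eta^2d)$ has
determinant $-1$ and takes $w$ to $(0,0,1)^T$. The covariance matrix of
the image is $\mathrm{diag}(b,b,dv^2\rho)$. Therefore
\[
\det C=b^2dv^2\rho,\qquad\sigma_c^2=\frac{v^2\rho}c,\qquad
v^2-(c-1)\sigma_c^2=\frac{v^2(1-\kappa)}c,
\]
and substitution gives $1+\beta_{\eta,d,c}=(1-\kappa)^{-1/2}$. The last
displayed identity also shows that Rathi's nondegeneracy requirement,
$v^2>(c-1)\sigma_c^2$, is the same as $\kappa<1$.

\end{document}
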